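\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Optimal Pricing for Learning in\\ Proportional Allocation Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A proportional allocation auction splits each resource in proportion to the bids placed on it. Under Kelly's pay-your-bid rule, pure Nash equilibria keep three quarters of the optimal welfare on every network. This paper determines how much welfare can be guaranteed when agents instead run arbitrary, possibly different, no-regret algorithms. Suppose that an optimal allocation gives each agent at most $L$ resources, and at most a fraction $\eta$ of each. We first show that Kelly's rule can lose a factor $L$, however small the agents are. We then keep the allocation rule and price each resource at a power of its total bid. For all nonnegative, nondecreasing, concave valuations, the price of anarchy falls to $1+O(\sqrt{\eta\log(L+1)})$ for small agents, and to $O(\log L/\log\log L)$ for agents of any size. The same factors bound the loss of throughput under logarithmic utilities. Finally, we prove matching lower bounds for all $\eta$ and $L$. Up to a constant factor in the excess over one, no price function has a smaller price of anarchy, and no anonymous resource-by-resource auction has a better guarantee on welfare plus regret.
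\end{abstract}

\section{Introduction}\label{sec:intro}

The owner of a communication or computing infrastructure must share it among agents whose utilities it does not know. These agents usually need several resources at once. A flow needs bandwidth on every link of its route, and a network slice needs radio, transport and computing capacity.

The \textit{Kelly} mechanism~\cite{kelly} is the standard decentralized solution. In its network version, every resource collects bids, divides its capacity proportionally, and charges each agent her bid. For concave valuations, every pure Nash equilibrium (NE) attains at least $3/4$ of the optimal welfare, whatever the network~\cite{jt04}. On one resource, this is the best ratio within a natural class of single-price mechanisms with concave payoffs~\cite{jt09}. Outside that class, equilibria can be made efficient by personalized prices~\cite{espa,yanghajek,jt09}, and nearly efficient by a price that grows very slowly with the total bid~\cite{cfs}.

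These guarantees apply only once play has reached an equilibrium, which motivates the study of learning. Even-Dar, Mansour and Nadav~\cite{emn} treat no-regret learners with linear valuations. Ben Mazziane, Mboulou Moutoubi, Altman and De Pellegrini~\cite{source} derive logarithmic valuations from network slicing. They give convergence results for a single resource when all agents use gradient descent, all use dual averaging, or all best-respond. They leave three extensions open: heterogeneous update rules, more general utilities, and multiple resources.

We consider the three extensions together, for no-regret learners, and study welfare directly. Without complementarities, such learners obtain half of the optimum in the Kelly mechanism~\cite{cv,cst}, improving on the first bound in~\cite{st}. The resources on a route are complements, however, and there the picture is much worse. Bayesian equilibria of the Kelly mechanism can be arbitrarily inefficient~\cite{cst}, and the guarantee for simultaneous first-price auctions degrades linearly with the degree of complementarity~\cite{mph}. The closest positive result is due to Feldman et al.~\cite{large}. They prove that simultaneous uniform-price auctions become efficient as the market grows, when the number of goods is fixed, values are bounded, and agents are randomly absent.

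\subsection{Contributions}

Let $L$ bound the number of resources, and $\eta$ the fraction of any resource, that one agent receives in an optimal allocation. Put $\kappa=\eta\ln(L+1)$ and
\begin{equation}\label{e:Delta}
\Delta(\kappa)=
\begin{cases}
\sqrt{\kappa}, & \kappa\le 1,\\
\kappa/\ln(e\kappa), & \kappa>1.
\end{cases}
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that the best price of anarchy that proportional allocation with one price per resource can offer to no-regret learners is $1+\Theta(\Delta(\kappa))$. Specifically:
\begin{enumerate}
\item For $L\ge2$, the price of anarchy of the Kelly mechanism lies between $L$ and $L+\eta$.
\item Selling each resource at price $Z^k$, where $Z$ is its total bid and $k$ depends only on $\eta$ and $L$, gives price of anarchy at most $1+11\Delta(\kappa)$.
\item Every price function has price of anarchy $1+\Omega(\Delta(\kappa))$.
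\item Up to the constant, our guarantee on welfare plus regret is optimal among all anonymous auctions run separately on each resource, whatever their messages, allocations and payments.
\end{enumerate}

\noindent\textbf{The Kelly price.} Competition does not protect the Kelly mechanism from learners. Even with many identical agents and the logarithmic utilities of~\cite{source}, there is play without regret in which all agents but one receive about $1/L$ of their optimal throughput.

\medskip
\noindent\textbf{Power prices.} The new rule keeps one bid per resource, a single unit price, and concave payoffs. It needs no noise, no prior and no bound on values. For routes of ten links and optimal shares of at most $0.1\%$, it guarantees $90\%$ of the optimum, where the Kelly mechanism guarantees $10\%$. After a change of variables, the prices $Z^k$ with $k\le1$ are those of Caragiannis, Fotakis and Skoulakis~\cite{cfs}, whose equilibria on one resource improve as $k\to0$. Learning calls for the opposite choice, a large $k$. Our proof is a smoothness argument~\cite{roughgarden,st}. The use of a steep function to control the most loaded resource is familiar from online routing~\cite{aap} and coordination mechanisms~\cite{coord}.

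\medskip
\noindent\textbf{Lower bounds.} We surround an agent with a Poisson crowd that imitates her own best response. By the basic identity of Poisson games~\cite{myerson}, the crowd's bill equals her bill times its mean size. By symmetry, her share of the most crowded resource is small. Neither fact depends on the payment rule. Playing a deviation against copies of itself goes back to~\cite{hs}, and Poisson loads also govern optimal taxes in congestion games~\cite{pg}.

\subsection{Paper outline}

Section~\ref{sec:problem} defines the game. Section~\ref{sec:upper} states the main result and analyzes the Kelly and power prices. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} discusses what remains open. Three auxiliary arguments are in the supplementary material.

\section{Problem Formulation}\label{sec:problem}

In each of $T$ rounds, $n$ agents share $m$ divisible resources of unit capacity.

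\noindent\textbf{Bidding.} Agent $i$ submits $\bm z_i=(z_{il})_{l}\in[0,\infty)^m$. We write $Z_l=\sum_i z_{il}$ for the total bid on resource $l$.

\noindent\textbf{Allocation and payment.} Agent $i$ receives the share $x_{il}=z_{il}/Z_l$, with $0/0=0$. A \textit{price function} is a continuous, nondecreasing, unbounded map $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. Resource $l$ is sold at unit price $f(Z_l)$, so an agent with valuation $V_i$ has payoff
\begin{equation}\label{e:payoff}
\varphi_i(\bm z)=V_i(\bm x_i)-\sum_{l}x_{il}f(Z_l).
\end{equation}
The Kelly mechanism is $f(Z)=Z$. Unlike~\cite{source}, we have no budgets and no reservation parameter.

\begin{assumption}\label{as:V}
$V_i=U_i\circ\rho_i$, where the throughput $\rho_i:[0,1]^m\to[0,\infty)$ is continuous, nondecreasing and concave. The function $U_i$ is $\alpha$-fair with $\alpha_i\in[0,2]$ and weight $a_i>0$. That is, $U_i(r)=a_ir^{1-\alpha_i}/(1-\alpha_i)$, or $U_i(r)=a_i\ln r$ if $\alpha_i=1$.
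\end{assumption}

The case $U_i(r)=r$ already gives every continuous, nonnegative, nondecreasing, concave valuation.

\noindent\textbf{Regret and welfare.} A \textit{distribution of play} $\mu$ is a compactly supported distribution over bid profiles with finite expected valuations. Its welfare and regrets are
\begin{align}
W(\mu)&=\E_\mu\sum_iV_i(\bm x_i),\\
R_i(\mu)&=\sup_{\bm y}\E_\mu\varphi_i(\bm y,\bm z_{-i})-\E_\mu\varphi_i(\bm z).
\end{align}
If $\mu$ is uniform over the $T$ profiles actually played, these are the time-average welfare and the time-average regrets. We call $\mu$ a \textit{coarse correlated equilibrium} (CCE) if $R_i(\mu)\le0$ for all $i$. The maximum of $\sum_iV_i(\bm x_i)$ over feasible allocations is denoted by $\OPT$.

\begin{definition}
A bundle is $(\eta,L)$-\emph{small} if it has at most $L$ nonzero coordinates, each at most $\eta$. An $(\eta,L)$-\emph{instance} is a profile of nonnegative valuations that has an optimal allocation made of $(\eta,L)$-small bundles.
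\end{definition}

Every nonnegative profile on $m$ resources is a $(1,m)$-instance. Nothing is assumed about the bundles that agents obtain while learning.

\begin{definition}
The \emph{price of anarchy} $\PoA(f;\eta,L)$ is the supremum of $\OPT/W(\mu)$ over all $(\eta,L)$-instances with $\OPT>0$ and all their CCE $\mu$.
\end{definition}

\noindent\textbf{Notation.} Throughout, $L\ge1$ is an integer, $\eta\in(0,1]$, and $\kappa=\eta\ln(L+1)$. The function $\Delta$ is increasing and $\Delta(\kappa)/\kappa$ is nonincreasing. Hence
\begin{equation}\label{e:scale}
\Delta(\kappa/t)\ge\Delta(\kappa)/t\qquad\text{for } t\ge1.
\end{equation}

\section{Repeated Proportional Allocation on Networks}\label{sec:upper}

\subsection{Motivation: End-to-end slicing}

Consider a tenant that needs $d_l$ units of resource $l$ per unit of traffic. Her throughput is $\rho(\bm x)=\min_{l:d_l>0}x_l/d_l$. If she serves $a$ users and values proportional fairness among them, the derivation in~\cite{source} gives the valuation $a\ln\rho(\bm x)$, up to an additive constant. Assumption~\ref{as:V} also covers multipath routing, where $\rho$ is a maximum flow. It covers users spread over several cells as well, with $\rho$ the geometric mean of their rates.

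The owner's problem is to choose $f$ without knowing the valuations or the learning algorithms. The following theorem solves it up to constants.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $\eta$ and $L$,
\begin{equation}
1+c\,\Delta(\kappa)\le\inf_f\PoA(f;\eta,L)\le1+11\,\Delta(\kappa).
\end{equation}
The upper bound holds for a power price $f(Z)=Z^k$.
\end{theorem}

The upper bound is Corollary~\ref{cor:upper}. The lower bound is proved in Section~\ref{ss:prices}.

\subsection{The Kelly price}

A fixed bid must protect every link of a route, even if only one link is congested in each round. Under the Kelly price, this protection costs a factor $L$.

\begin{theorem}\label{thm:kelly}
Let $f(Z)=Z$ and $L\ge2$.
\begin{enumerate}
\item Let $n\ge2$ agents share $L$ resources and have the same valuation $U(\min_lx_l)$, with $U$ as in Assumption~\ref{as:V}. It is optimal to give each of them throughput $1/n$. Yet there is a CCE in which, in every outcome, one agent has throughput $1/n$ and all others have
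\[
r=\frac1{1+L(n-1)}.
\]
\item For every $\eta$, we have $L\le\PoA(f;\eta,L)\le L+\eta$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Equal division is optimal by concavity. Let $h=r(1-r)U'(r)$. Draw a resource and an agent $j$ independently and uniformly. On the drawn resource everyone bids $h$. On every other resource, $j$ bids $\epsilon(1-(n-1)r)$ and the others bid $\epsilon r$. The throughputs are as claimed. Each agent's expected payoff is at least
\[
U(r)+\frac{U(1/n)-U(r)}{n}-h-L\epsilon,
\]
which exceeds $U(r)-h$ for small $\epsilon>0$.

The throughput of a fixed bid $\bm y$ is at most its share of the drawn resource. Its expected payoff is therefore at most
\[
\frac1L\sum_l\left[U\Big(\frac{y_l}{y_l+(n-1)h}\Big)-Ly_l\right].
\]
Each bracket is concave in $y_l$. By the choice of $h$, its derivative vanishes at $y_l=h/L$, where it equals $U(r)-h$. Thus we have a CCE.

2) For $U(r)=r$, this CCE has welfare $(n-1)r+1/n$, while $\OPT=1$. Letting $n\to\infty$ gives the lower bound.

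For the upper bound, let $\bm x^*$ be an optimal allocation of small bundles, $v_i=V_i(\bm x_i^*)$, and $K=L+\eta\ge2$. If $v_i=0$ or $\bm x_i^*=\bm 0$, let agent $i$ deviate to $\bm0$. Otherwise let her bid $\gamma=v_i/K^2$ on the support of $\bm x_i^*$. Put $u=\eta+\max_lx_{il}^*Z_l/\gamma$. She receives at least $\bm x^*_i/u$ and pays at most $L\gamma$. So her payoff plus $\sum_lx_{il}^*Z_l$ is at least
\[
v_i\left[\min\{1,1/u\}+\frac{u-K}{K^2}\right]\ge\frac{v_i}K.
\]
The last step is the convexity of $1/u$ if $u\ge1$, and follows from $K\ge2$ if $u<1$. The same bound holds for the agents who deviate to $\bm 0$. Sum over $i$ and take expectations. Since $\sum_ix^*_{il}\le1$ and the revenue is $\sum_lZ_l$, every CCE has $W\ge\OPT/K$.
\end{IEEEproof}

\subsection{Single-agent analysis of power prices}

Now let $f(Z)=Z^k$, so that a bid $y$ against an opposing total $s$ costs $y(y+s)^{k-1}$. For large $k$, a protective bid is almost free on a resource that turns out to be uncongested. Fix $k\ge2$ and $\lambda\ge1$ such that
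\begin{equation}\label{e:cond}
(k-2)\eta\le\lambda\ln\lambda,
\end{equation}
and define
\begin{equation}\label{e:Lambda}
\Lambda=(L+1)^{1/k}(\lambda+\eta)+\eta.
\end{equation}
The next lemma gives one bid that works against all opponents. Whenever this bid obtains much less than its target bundle, the price of that bundle is correspondingly high.

\begin{lemma}\label{lem:bid}
For every $(\eta,L)$-small bundle $\bm x^*$ and every $w>0$, there is a bid $\bm y$ with the following property. For every vector $\bm s$ of opposing totals, there is $u\ge1$ such that $\bm y$ receives at least $\bm x^*/u$ and pays at most
\begin{equation}\label{e:bid}
\sum_lx_l^*f(s_l)-w(u-\Lambda).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $A=\lambda+\eta$ and $b=(L+1)^{1/k}A$, so that $\Lambda=b+\eta$. We first show that
\begin{equation}\label{e:key}
\sigma^k-(\sigma+\eta)^{k-1}\ge\frac{\sigma^k-A^k}{k}\qquad\text{for all }\sigma\ge0.
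\end{equation}
By~\eqref{e:cond}, we have $(A/\lambda)^{k-2}\le e^{(k-2)\eta/\lambda}\le\lambda$. Write $\sigma+\eta=\frac A\lambda\big(\frac\lambda A\sigma+\frac\eta A\lambda\big)$. Convexity of $t^{k-1}$, followed by Young's inequality, gives
\begin{align*}
(\sigma+\eta)^{k-1}&\le(A/\lambda)^{k-2}\big(\sigma^{k-1}+\eta\lambda^{k-2}\big)\\
&\le\lambda\sigma^{k-1}+\eta\lambda^{k-1}\\
&\le\frac{k-1}k\sigma^k+\frac{\lambda^k+k\eta\lambda^{k-1}}k.
\end{align*}
Since $\lambda^k+k\eta\lambda^{k-1}\le A^k$, this proves~\eqref{e:key}.

Let $S$ be the support of $\bm x^*$. If $S$ is empty, take $\bm y=\bm0$ and $u=\Lambda$. Otherwise put $\gamma=w/b^{k-1}$, bid zero outside $S$, and for $l\in S$ define
\[
B_l=(\gamma/x_l^*)^{1/k},\qquad y_l=x_l^*B_l,\qquad\sigma_l=s_l/B_l.
\]
The bid $\bm y$ does not depend on $\bm s$. Let $\bar\sigma=\max\{A,\max_{l\in S}\sigma_l\}$ and $u=\bar\sigma+\eta\ge1$. The share received on $l\in S$ is $x_l^*/(x_l^*+\sigma_l)\ge x_l^*/u$.

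The payment on $l\in S$ is $\gamma(x_l^*+\sigma_l)^{k-1}\le\gamma(\sigma_l+\eta)^{k-1}$, while $x_l^*f(s_l)=\gamma\sigma_l^k$. By~\eqref{e:key}, the sum $\sum_lx^*_lf(s_l)$ minus the total payment is at least
\begin{align*}
\frac\gamma k\sum_{l\in S}(\sigma_l^k-A^k)&\ge\frac\gamma k\big(\bar\sigma^k-(L+1)A^k\big)=\frac\gamma k(\bar\sigma^k-b^k)\\
&\ge\gamma b^{k-1}(\bar\sigma-b)=w(u-\Lambda).
\end{align*}
The first inequality uses $\bar\sigma^k\le A^k+\sum_{l\in S}\sigma_l^k$ and $|S|\le L$. The second uses convexity of $t^k$.
\end{IEEEproof}

\subsection{Welfare guarantees}

\begin{theorem}\label{thm:upper}
Let $f(Z)=Z^k$, and let $\Lambda$ be given by~\eqref{e:cond} and~\eqref{e:Lambda}. Under Assumption~\ref{as:V}, for every distribution of play $\mu$ and every feasible allocation $\bm x^*$ of $(\eta,L)$-small bundles,
\begin{equation}\label{e:general}
W(\mu)+\sum_iR_i(\mu)\ge\sum_iU_i\Big(\frac{\rho_i(\bm x_i^*)}{\Lambda}\Big).
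\end{equation}
In particular, every $(\eta,L)$-instance satisfies
\begin{equation}\label{e:guarantee}
W(\mu)+\sum_iR_i(\mu)\ge\OPT/\Lambda.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $r_i=\rho_i(\bm x_i^*)$. We construct a bid $\bm y_i$ such that, for every profile $\bm z$,
\begin{equation}\label{e:smooth}
\varphi_i(\bm y_i,\bm z_{-i})\ge U_i(r_i/\Lambda)-\sum_lx_{il}^*f(Z_l).
\end{equation}
If $r_i=0$, take $\bm y_i=\bm0$. Otherwise, the function $u\mapsto U_i(r_i/u)$ has derivative $-a_ir_i^{1-\alpha_i}u^{\alpha_i-2}$, so it is convex. With $w_i=a_ir_i^{1-\alpha_i}\Lambda^{\alpha_i-2}$, its tangent at $\Lambda$ gives
\[
U_i(r_i/u)+w_i(u-\Lambda)\ge U_i(r_i/\Lambda)\qquad\text{for all }u>0.
\]
Take $\bm y_i$ from Lemma~\ref{lem:bid}, applied to $\bm x_i^*$ and $w_i$. Since $\rho_i$ is concave and nonnegative, $\rho_i(\bm x_i^*/u)\ge r_i/u$ for $u\ge1$. The opposing total on $l$ is at most $Z_l$, so~\eqref{e:smooth} follows.

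Let $\Rev=\E_\mu\sum_lf(Z_l)$ be the expected revenue. Summing~\eqref{e:smooth} and using $\sum_ix^*_{il}\le1$, we get
\begin{align*}
W(\mu)-\Rev+\sum_iR_i(\mu)&\ge\sum_i\E_\mu\varphi_i(\bm y_i,\bm z_{-i})\\
&\ge\sum_iU_i(r_i/\Lambda)-\Rev.
\end{align*}
This is~\eqref{e:general}. For~\eqref{e:guarantee}, take $\rho_i=V_i$ and $U_i(r)=r$.
\end{IEEEproof}

\begin{corollary}\label{cor:upper}
Take $k=2+\sqrt\kappa/\eta$ if $\kappa\le1$, and $k=2+\ln(L+1)$ otherwise. Then Theorem~\ref{thm:upper} holds with $\Lambda\le1+11\Delta(\kappa)$. For $\kappa\le1$, also $\Lambda\le1+2\sqrt\kappa+O(\kappa)$.
\end{corollary}

\begin{IEEEproof}
If $\kappa\le1$, put $t=\sqrt\kappa$ and $\lambda=1+t$. Then $\lambda\ln\lambda\ge t=(k-2)\eta$, and $(L+1)^{1/k}\le e^t$. Hence $\Lambda\le e^t(1+t+\eta)+\eta$, where $\eta\le\kappa/\ln2\le1.5t^2$. This is $1+2t+O(t^2)$. It is also at most $(1+2t)(1+2.5t)+1.5t\le1+11t$.

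If $\kappa>1$, put $t=\ln(e\kappa)$ and $\lambda=2\kappa/t=2\Delta(\kappa)$. Then $\ln\lambda=t-1-\ln(t/2)\ge t/2$, so $\lambda\ln\lambda\ge\kappa=(k-2)\eta$. Since $\Delta(\kappa)\ge1$, we get $\Lambda\le e(2\Delta(\kappa)+1)+1\le1+9\Delta(\kappa)$.
\end{IEEEproof}

For logarithmic utilities, \eqref{e:general} says that the weighted geometric mean of the throughputs, over agents and rounds, is within a factor $\Lambda$ of that of $\bm x^*$ once regret vanishes. As an example, $L=10$ and $\eta=10^{-3}$ allow $k=51$ and $\lambda=1.049$, for which $\Lambda<1.11$.

\begin{remark}[Bidding algorithms]\label{rem:alg}
The payment $y(y+s)^{k-1}$ is convex in $y$, so $\varphi_i$ is concave in $\bm z_i$. Suppose that bids lie in $[\epsilon,\bar z]^m$, with $\bar z$ at least the coordinates of the bids $\bm y_i$ above. Gradient descent and dual averaging then have average regret $O(T^{-1/2})$~\cite{hazan}. The proof uses only the regret against $\bm y_i$, and raising its small coordinates to $\epsilon$ costs $O(\epsilon)$. So any mixture of these algorithms attains the right side of~\eqref{e:general} up to $O(T^{-1/2}+\epsilon)$. The hidden constants can be exponential in $k$. Section~\ref{ss:quadratic} removes this dependence when a bound on values is known.
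\end{remark}

\begin{remark}[Private valuations]
For $U_i(r)=r$, inequality~\eqref{e:smooth} makes the auction $(1/\Lambda,1)$-smooth in the sense of~\cite{st}. By the extension theorem of that paper, every Bayes--Nash equilibrium with independent valuations has at least $1/\Lambda$ of the expected optimal welfare, provided all profiles are $(\eta,L)$-instances. With $\eta=1$, this gives $O(\log m/\log\log m)$ for nonnegative concave valuations on $m$ resources.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Imitating crowds}

An \textit{anonymous auction} for one resource has a compact metric space of messages, for instance any finite set. For each number of participants, it maps their messages continuously to nonnegative payments and to nonnegative shares of total at most one. Permuting the participants permutes the outcome. An agent may also abstain, in which case she is not a participant and receives and pays nothing. We treat abstention as an isolated action. Proportional allocation with a price function and bids in $[\epsilon,\bar z]$ is one example.

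Let $L$ resources be sold by separate anonymous auctions. Fix a nonempty compact set $\cY_l$ of actions in auction $l$, and let $\cY=\prod_l\cY_l$. Let $N_1,\dots,N_L$ be bounded i.i.d.\ counts. Denote their maximum by $N^*$ and the first index attaining it by $l^*$.

For a probability measure $\pi$ on $\cY$, the \textit{$\pi$-crowd} $\cC$ consists of the counts and, on each resource $l$, of $N_l$ actions drawn independently from the $l$-th marginal of $\pi$. A newcomer who plays $\bm y\in\cY$ against the crowd gets a share $X_l(\bm y)$ and pays $P_l(\bm y)$ on resource $l$. Let $\bm Y\sim\pi$ be independent of the crowd. Finally, let $q_l(j)$ be the expected payment of one of $j+1$ agents who draw their actions independently from the $l$-th marginal, and set $q_l(-1)=0$.

\begin{lemma}\label{lem:crowd}
\begin{enumerate}
\item For every $\pi$,
\[
\E[X_{l^*}(\bm Y)\mid N_1,\dots,N_L]\le\frac1{1+N^*}.
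\]
\item For every $\pi$, we have $\E P_l(\bm Y)=\E q_l(N_l)$. Without the newcomer, the crowd pays $\E[N_lq_l(N_l-1)]$ in expectation on resource $l$.
\item If $F(\bm y,\cC)$ is continuous for each value of the counts, then some $\pi$ satisfies
\[
\max_{\bm y\in\cY}\E F(\bm y,\cC)=\E F(\bm Y,\cC).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Given the counts, the newcomer and the $N_l$ crowd members on resource $l$ play i.i.d.\ actions. By anonymity they have the same expected share and payment. This gives the first two claims.

For the third, $\Psi(\bm y,\pi)=\E F(\bm y,\cC)$ is a finite combination of integrals of continuous functions against products of marginals of $\pi$. It is thus jointly continuous for the weak topology. Map $\pi$ to the set of probability measures supported on $\arg\max_{\bm y}\Psi(\bm y,\pi)$. This correspondence has a closed graph and nonempty convex values, on a compact convex subset of a locally convex space. Such a correspondence has a fixed point~\cite{glicksberg}, which is the required $\pi$.
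\end{IEEEproof}

The function $\Delta$ enters through the maximum of Poisson variables. The following estimate is proved in Section~\ref{ss:poisson}.

\begin{lemma}\label{lem:poisson}
Let $\nu\ge1$ be an integer, and let $N^*_\nu$ be the maximum of $L$ independent Poisson variables of mean $\nu$. Put $D=\Delta(\ln(L+1)/\nu)$. For an absolute constant $c_0>0$,
\begin{align}
\E\min\Big\{1,\frac\nu{1+N_\nu^*}\Big\}&\le\frac1{1+c_0D}\qquad(L\ge1),\label{e:poi1}\\
\E\frac\nu{1+N_\nu^*}&\le\frac1{1+c_0D}\qquad(L\ge2).\label{e:poi2}
\end{align}
\end{lemma}

\subsection{Arbitrary price functions}\label{ss:prices}

Under a price function, revenue depends only on the total bids. We can therefore let the real agents submit the totals of an imaginary crowd, and obtain an exact CCE. A single instance defeats every $f$.

\begin{theorem}\label{thm:lower}
Let $L\ge2$, and let $\nu\ge1$ be an integer. Let $n=\nu+4$ agents share $L$ resources, each with valuation $\min_lx_l$, so that $\OPT=1$. For every price function and every $\theta\le1$ with
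\begin{equation}\label{e:theta}
\theta>\E\frac{\nu+6}{1+N_\nu^*},
\end{equation}
there is a CCE with welfare $\theta$.
\end{theorem}

\begin{IEEEproof}
\textit{The crowd.} Let the counts be Poisson of mean $\nu$, conditioned to lie in $\{1,\dots,M\}$. Conditioning on being positive increases them stochastically. Hence, for large $M$, \eqref{e:theta} also holds with $N^*$ in place of $N^*_\nu$. Fix such an $M$. Choose $\bar z$ with $f(\bar z)\ge1$, and let $\cY=[\epsilon,\bar z]^L$ for a small $\epsilon>0$. Take $\pi$ from Lemma~\ref{lem:crowd} for
\[
F(\bm y,\cC)=(n+2)X_{l^*}(\bm y)-(n-2)\sum_lP_l(\bm y).
\]
Let $F^*=\max_{\bm y\in\cY}\E F(\bm y,\cC)$. Let $Z_l>0$ be the total bid of the $\pi$-crowd on $l$, and $\Rev=\sum_l\E f(Z_l)$.

Write $p_j=\Prob(N_l=j)$, so that $jp_j=\nu p_{j-1}$ for $2\le j\le M$. Two bidders together pay at least as much as one alone, so $q_l(0)\le2q_l(1)$. Therefore
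\begin{align*}
\E f(Z_l)&=p_1q_l(0)+\nu\sum_{j=1}^{M-1}p_jq_l(j)\\
&\le(\nu+2)\,\E q_l(N_l)=(n-2)\,\E P_l(\bm Y).
\end{align*}
The payments cancel when we add this to $F^*=\E F(\bm Y,\cC)$, and Lemma~\ref{lem:crowd} gives
\begin{equation}\label{e:cancel}
F^*+\Rev\le\E\frac{n+2}{1+N^*}<\theta.
\end{equation}
The middle term does not depend on $\epsilon$.

\textit{The play.} Draw the totals $Z_l$. On each resource $l$, a pair of agents bids $Z_l/2$ each and the others bid zero. The pairs are drawn independently of the crowd. With probability $\theta$, one uniformly random pair holds all resources, and the welfare is $1$. Otherwise a uniformly random pair holds resource $1$, a uniformly random disjoint pair holds the rest, and the welfare is $0$. The expected welfare is $\theta$. By symmetry, each agent's expected payoff is $(\theta-\Rev)/n$.

\textit{Deviations.} Let an agent switch to $\bm y\in\cY$. On any resource $l$, with probability $1-2/n$ she is outside the pair, receives $X_l(\bm y)$ and pays $P_l(\bm y)$. Otherwise she faces $Z_l/2$, receives at most $2X_l(\bm y)$ and pays at least zero. Her value is at most her share of $l^*$. So her expected payoff is at most $\E F(\bm y,\cC)/n\le F^*/n$.

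Next let $\bm y\in[0,\bar z]^L$. Raising a coordinate to $\epsilon$ does not lower her value. Opposing totals are at most $M\bar z$, so the bid $\epsilon$ costs at most
\[
\omega(\epsilon)=\max\big\{f(\sqrt\epsilon),\ \sqrt\epsilon\,f((M+1)\bar z)\big\}.
\]
The two terms cover the cases where the new total is below and above $\sqrt\epsilon$. Thus her payoff is at most $F^*/n+L\omega(\epsilon)$.

Finally, if some $y_l>\bar z$, her payment on $l$ is at least her value, so $\bm y$ is no better than $\bm0$. Since $\omega(\epsilon)\to0$, inequality~\eqref{e:cancel} shows that no deviation is profitable for small $\epsilon$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:main}]
The case $L=1$ is in Section~\ref{ss:single}. Let $L\ge2$. Fix an integer $\nu_0\ge\max\{6,(12/c_0)^2\}$, and let $\nu=\max\{\lceil1/\eta\rceil,\nu_0\}\le\nu_0/\eta$. Equal division is optimal in Theorem~\ref{thm:lower}, so its profile is an $(\eta,L)$-instance. By~\eqref{e:poi2},
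\[
\PoA(f;\eta,L)\ge\frac{1+c_0D}{1+6/\nu}.
\]
We have $D\ge\Delta(1/\nu)=1/\sqrt\nu$, so $6/\nu\le\min\{1,c_0D/2\}$. The right side is therefore at least $1+c_0D/4$. By~\eqref{e:scale}, $D\ge\Delta(\kappa)/\nu_0$.
\end{IEEEproof}

\subsection{Arbitrary anonymous auctions}

One might hope to improve~\eqref{e:guarantee} through price discrimination, richer messages or another allocation rule. This can only improve the constant. Welfare and regret are defined as before, with actions in place of bids.

\begin{theorem}\label{thm:all}
Let $L$ resources be sold by separate anonymous auctions. Suppose that~\eqref{e:guarantee} holds with some $\Lambda>0$ for all $(\eta,L)$-instances on these resources and all distributions of play. Then, with $\nu=\lceil1/\eta\rceil$,
\[
\frac1\Lambda\le\E\min\Big\{1,\frac\nu{1+N^*_\nu}\Big\}.
\]
In particular, $\Lambda\ge1+c_0\Delta(\kappa)/2$.
\end{theorem}

\begin{IEEEproof}
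Take $\nu$ agents with valuation $V(\bm x)=\min\{1/\nu,\min_lx_l\}$, and $M$ agents with zero valuation. This is an $(\eta,L)$-instance with $\OPT=1$. Let $\cY_l$ contain all actions, including abstention. Let the counts be Poisson of mean $\nu$, conditioned to lie in $\{0,\dots,M\}$. Take $\pi$ from Lemma~\ref{lem:crowd} for
\[
F(\bm y,\cC)=V(\bm X(\bm y))-\sum_lP_l(\bm y).
\]
Let $\mu$ be the play in which the first $\nu$ agents abstain and the other $M$ agents form the $\pi$-crowd. Then $W(\mu)=0$.

Each of the first $\nu$ agents has regret $\E F(\bm Y,\cC)$. The regret of any other agent equals her expected payment. With $p_j=\Prob(N_l=j)$, these payments on resource $l$ add up to
\[
\sum_{j=1}^Mjp_jq_l(j-1)=\nu\sum_{j=0}^{M-1}p_jq_l(j)\le\nu\,\E P_l(\bm Y).
\]
Hence $\sum_iR_i(\mu)\le\nu\,\E V(\bm X(\bm Y))\le\E\min\{1,\nu X_{l^*}(\bm Y)\}$. By Jensen's inequality and Lemma~\ref{lem:crowd}, this is at most $\E\min\{1,\nu/(1+N^*)\}$. Letting $M\to\infty$ proves the first claim. The second follows from~\eqref{e:poi1}, \eqref{e:scale} and $\nu\le2/\eta$.
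\end{IEEEproof}

Unlike Theorem~\ref{thm:lower}, this result concerns guarantees of the form~\eqref{e:guarantee}. It does not assert that every anonymous auction has a poor exact CCE.

\section{Conclusion}\label{sec:conclusion}

We determined, up to constants, how efficiently proportional allocation with one price per resource can serve arbitrary no-regret learners. The answer depends only on $\eta\ln(L+1)$. The Kelly price loses a factor equal to the route length. A power price loses $O(\log L/\log\log L)$ in general, and a vanishing fraction of the welfare when $\eta\ln(L+1)\to0$.

Our guarantees concern time-average welfare and do not imply that bids converge. Our lower bounds concern worst-case play without regret, and particular algorithms may do better. The sharp constants in Theorem~\ref{thm:main} remain open. So does the treatment of hard budgets, since under a power price an agent's payment depends on the bids of others.

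\onecolumn
\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{lem:poisson}}\label{ss:poisson}

Let $N_1,\dots,N_L$ be the Poisson variables, and put $t=\ln(L+1)/\nu$, so that $D=\Delta(t)$. Define the absolute constant $K>1$ by $\Delta(K)=28$. We use the identity $\E[\nu/(1+N_1)]=1-e^{-\nu}\le1$. We also use that an integer mean of a Poisson variable is a median~\cite{choi}.

\medskip
\noindent\textbf{Case $t\le K$.} Let $d=\lceil\frac12\sqrt{\nu\ln(L+1)}\rceil$. Then $d/\nu\ge\sqrt t/2$ and $d^2/\nu\le\frac12\ln(L+1)+2$. Under the Poisson law of mean $\nu$, the likelihood ratio of the Poisson law of mean $\nu+d$ has second moment $e^{d^2/\nu}$. The latter law gives mass at least $1/2$ to $[\nu+d,\infty)$. By the Cauchy--Schwarz inequality,
\[
\Prob(N_l\ge\nu+d)\ge\tfrac14e^{-d^2/\nu}\ge\frac1{4e^2\sqrt{L+1}}.
\]
Note that $\max\{1,L-1\}\ge(L+1)/3$. So among any $\max\{1,L-1\}$ of the variables, one reaches $\nu+d$ with probability at least $c_1=1-\exp(-1/(12e^2))$. The left side of~\eqref{e:poi1} is thus at most $1-c_1d/(\nu+d)$.

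If $L\ge2$, then with probability at least $c_1/2$ we have both $N_1\le\nu$ and $\max_{l\ge2}N_l\ge\nu+d$. On this event,
\[
\frac\nu{1+N_1}-\frac\nu{1+N_\nu^*}\ge\frac{\nu d}{(1+\nu)(1+\nu+d)}\ge\frac d{4(\nu+d)}.
\]
The difference is always nonnegative, so the left side of~\eqref{e:poi2} is at most $1-c_1d/(8(\nu+d))$. Finally, $D\le\sqrt{Kt}$ gives
\[
\frac d{\nu+d}\ge\frac{\sqrt t}{2+\sqrt t}\ge\frac D{\sqrt K(2+\sqrt K)}.
\]
Both expectations are therefore at most $1-c_0D\le1/(1+c_0D)$, with $c_0=c_1/(8\sqrt K(2+\sqrt K))$.

\medskip
\noindent\textbf{Case $t>K$.} Here $t\ge D\ge28$ and $L+1\ge e^t$, so $L\ge2$ and it suffices to prove~\eqref{e:poi2}. Let $j=\lfloor D/4\rfloor\ge D/8$. Then $j\ln j\le(D/4)\ln t\le t/4$. A Poisson variable of mean one equals $j$ with probability $1/(e\,j!)\ge e^{-1-t/4}\ge e^{-t/2}$. Writing $N_l$ as a sum of $\nu$ such variables gives $\Prob(N_l\ge j\nu)\ge e^{-\nu t/2}=(L+1)^{-1/2}$. Hence
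\[
\Prob\Big(\max_{l\ge2}N_l<j\nu\Big)\le e^{-\sqrt{L+1}/3}\le\frac3{\sqrt{L+1}}\le3e^{-t/2}\le\frac6t\le\frac6D.
\]
This event is independent of $N_1$. Therefore
\[
\E\frac\nu{1+N_\nu^*}\le\frac1j+\frac6D\,\E\frac\nu{1+N_1}\le\frac{14}D\le\frac1{1+D/28}.
\]
Since $c_0\le1/28$, the lemma follows.\hfill$\blacksquare$

\subsection{Proof of the lower bound in Theorem~\ref{thm:main} for $L=1$}\label{ss:single}

Let $n=\max\{\lceil1/\eta\rceil,10^4\}\le10^4/\eta$. We construct an $(\eta,1)$-instance with a CCE that loses at least a fraction $1/(192\sqrt n)$ of the optimum. This suffices, because $\Delta(\kappa)=\sqrt{\eta\ln2}$. Choose $0<Z_0<Z_1$ with $f(Z_0)=1$ and $f(Z_1)=2$, and put $d=1-Z_0/Z_1$.

\medskip
\noindent\textbf{Flat prices: $d\ge1/\sqrt n$.} Let $\epsilon=d/64$ and $\theta=d/96$. Choose an integer $N\ge n$ so large that $3/N\le\epsilon$ and $f((1-1/N)Z_j)\ge f(Z_j)-\epsilon$ for $j=0,1$. Take $N$ agents with valuation $3\min\{x,1/N\}$, so that $\OPT=3$.

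The total bid is $Z_0$ or $Z_1$ with equal probability. Independently, it is split equally with probability $1-\theta$, and otherwise it is submitted by one uniformly random agent. The expected payoffs are equal and sum to at least $3(1-\theta)-3/2=3/2-d/32$.

Consider an agent who deviates to a bid $y$. With probability at most $1/N$ she was the sole bidder, and then $N$ times her payoff is at most $3$. In each other case, she faces $\beta Z_j$ when the total is $Z_j$, where $\beta\in\{1-1/N,1\}$ is independent of $j$. Fix $\beta$, and let $\xi_j=Ny/(y+\beta Z_j)$. Her unit price is at least $Q_j=f(Z_j)-\epsilon\in[1/2,2]$. So $N$ times her payoff is at most
\[
3\min\{\xi_j,1\}-Q_j\xi_j\le3-Q_j-\tfrac12|\xi_j-1|.
\]
We claim that $|\xi_0-1|+|\xi_1-1|\ge d/4$. This is clear if $\xi_0<1/2$ or $\xi_1>2$. Otherwise $\xi_1/\xi_0=1-d+d\xi_1/N\le1-d/2$, which gives $\xi_0-\xi_1\ge d/4$.

Averaging over $j$, we find that $N$ times her expected payoff is at most $3/2+\epsilon-d/16+3/N\le3/2-d/32$. The play is thus a CCE. It loses the fraction $\theta(1-1/N)\ge d/192$ of the optimum.

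\medskip
\noindent\textbf{Steep prices: $d<1/\sqrt n$.} Let $Z$ minimize $t\mapsto f(t)-(t-Z_0)/(2dZ_1)$ on $[Z_0,Z_1]$, an interval of length $dZ_1$. Comparison with $Z_0$ gives $f(Z)\le3/2$. For $t\in[Z,Z_1]$ we have $f(t)\ge f(Z)+(t-Z)/(2dZ_1)$. For $t\ge Z_1$ we have $f(t)\ge f(Z)+1/2$. A bid $y$ against $Z$ obtains $x=y/(y+Z)$, and $y\ge xZ\ge xZ_1/2$. Therefore
\[
f(Z+y)\ge f(Z)+\min\{1/2,\ x\sqrt n/4\}.
\]
Let $\tau=1/(8\sqrt n)$ and $v=f(Z)+\tau\le2$. Take $n$ agents with valuation $v\min\{x,1/2\}$. Equal division is optimal, and $\OPT=v$.

A uniformly random ordered pair of agents submits the total $Z$. It splits this total as $(1/2,1/2)$ with probability $1-\tau$, and as $(2/3,1/3)$ otherwise. The welfare is $v(1-\tau/6)$. The expected payoffs are equal and sum to $\tau-v\tau/6\ge2\tau/3$.

Let an agent deviate to $y$, and put $x=y/(y+Z)$. With probability $2/n$ she belongs to the pair. She then faces at least $Z/3$, so her share is at most $3x$ and her payoff at most $6x$. Otherwise she faces $Z$. Since $12\le(n-2)\tau$, we find that $n$ times her expected payoff is at most
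\[
12x+(n-2)x\Big(\tau-\min\Big\{\frac12,\frac{x\sqrt n}4\Big\}\Big)\le(n-2)x\Big(2\tau-\min\Big\{\frac12,\frac{x\sqrt n}4\Big\}\Big)\le4\tau^2\sqrt n=\frac\tau2.
\]
The play is thus a CCE. It loses the fraction $\tau/6=1/(48\sqrt n)$ of the optimum.\hfill$\blacksquare$

\subsection{A price with quadratic growth}\label{ss:quadratic}

Let $g(Z)=Z^{k-1}$ for $Z\le1$, and $g(Z)=1+(k-1)(Z-1)$ for $Z>1$. For $H>0$, consider $f_H(Z)=HZg(Z)$. The payment $Hyg(y+s)$ is convex in $y$. When all bids are at most one, its derivative is at most $2Hkn$.

We claim that Theorem~\ref{thm:upper} holds for $f_H$ with the same $\Lambda$, using only deviations in $[0,1]^m$, provided that $H\ge w_i\Lambda/x^*_{il}$ whenever $r_i>0$ and $x^*_{il}>0$. Here $r_i$ and $w_i$ are as in its proof. For~\eqref{e:guarantee} it is enough that $H\ge V_i(\bm x_i^*)/x^*_{il}$, and for logarithmic utilities that $H\ge a_i/x_{il}^*$.

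Dividing all payoffs by $H$, we may assume $H=1$. It suffices to prove Lemma~\ref{lem:bid} when $w\Lambda\le x_l^*$ for all $l\in S$. We keep the bid and the notation of its proof. Then $(bB_l)^k=wb/x_l^*\le1$, so $bB_l\le1$ and $y_l\le1$. Let $G_l(\sigma)=g(B_l\sigma)/B_l^{k-1}$. This function is nondecreasing, it equals $\sigma^{k-1}$ on $[0,b]$, and $G_l(\sigma)/\sigma^{k-1}$ is nonincreasing. The quantity $x_l^*f_H(s_l)$ minus the payment on $l$ is at least $\gamma h_l(\sigma_l)$, where
\[
h_l(\sigma)=\sigma G_l(\sigma)-G_l(\sigma+\eta).
\]
Let $\psi(\sigma)=\sigma^k/k$ on $[0,b]$, continued by its tangent beyond $b$. We show that $h_l(\sigma)\ge\psi(\sigma)-A^k/k$. For $\sigma\le b$, this follows from~\eqref{e:key} and $G_l(\sigma+\eta)\le(\sigma+\eta)^{k-1}$. For $\sigma>b$, we have $G_l(\sigma+\eta)/G_l(\sigma)\le(1+\eta/\sigma)^{k-1}\le(A/\lambda)^{k-1}\le A$. Hence
\[
h_l(\sigma)\ge b^{k-1}(\sigma-A)\ge b^{k-1}(\sigma-b)+\frac{b^k-A^k}k=\psi(\sigma)-\frac{A^k}k.
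\]
The function $\psi$ is nonnegative and convex, with $\psi(A)=A^k/k$. Summing as before gives
\[
\sum_{l\in S}h_l(\sigma_l)\ge\psi(\bar\sigma)-\frac{b^k}k\ge b^{k-1}(\bar\sigma-b),
\]
which is~\eqref{e:bid}.\hfill$\blacksquare$

\end{document}
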